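\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\begin{center}
{\Large\bf Self-similar supports of quasi-copulas: a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent
According to a theorem of Fern\'andez-S\'anchez, Quesada-Molina and \'Ubeda-Flores, for all $n\ge2$ and $s\in\,]1,n]$ there is an $n$-quasi-copula that induces no signed measure and has a self-similar support of Hausdorff and box-counting dimension $s$. We give a short proof for all $n$ at once, using Moran's formula and no earlier result on proper quasi-copulas. The same argument produces proper quasi-copulas with the same supports that do induce signed measures, which answers a question of those authors.

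\section{Introduction}

Quasi-copulas appear in probability as pointwise bounds of sets of copulas, and in aggregation theory as a class of stable conjunctive operators. They were introduced in \cite{Alsina93}, and described by monotonicity and a Lipschitz condition in \cite{Genest99,Cuculescu2001}. Unlike a copula, a quasi-copula may give negative volume to a box, and it need not even induce a signed measure \cite{Nelsen2010,FRU2011}. See \cite{Stopar2024} for a characterization of the bivariate ones that do.

Fredricks, Nelsen and Rodr\'{\i}guez-Lallena \cite{Fredricks2005} obtained copulas with self-similar supports of any dimension in $]1,2[$ as fixed points of transformations defined by nonnegative matrices (for multivariate versions, see \cite{Trutschnig2012,Dietrich2026}). Matrices with negative entries were considered in \cite{FRU2011}. Using these, Fern\'andez-S\'anchez, Quesada-Molina and \'Ubeda-Flores \cite{FQU} exhibited a one-parameter family of $n$-quasi-copulas that induce no signed measure and whose self-similar supports take every dimension in $]1,n]$ (Theorem 6 of that paper for $n=2$, and its Section 5 in general).

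Their proof is the only one known to us. For $n=2$, it takes from \cite{FRU2011} the existence of the fixed point and the fact that it induces no signed measure. It then shows by induction that the fixed point is affine on each discarded rectangle of each generation, locates the support by separate arguments for interior and boundary points of those rectangles, and studies the dimension by implicit differentiation. For $n\ge3$, it also uses a contraction estimate and multivariate versions of the previous steps, stated without proof. One of these fails in the generality claimed (see Section \ref{multi}).

Our aim is to prove their theorem directly. We keep their examples, and replace the steps above by three observations.
\begin{itemize}
\item In an increment of the transformed function, the only term with a negative weight is a convex combination of two other terms, whose weights absorb it. So the transformation preserves quasi-copulas in every dimension.
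\item After $k$ iterations, the values on the $k$th grid do not depend on the initial quasi-copula. So the fixed point exists without any contraction estimate.
\item The support of the transform is the union of the rescaled copies of the original support. So the fixed point equation itself says that the support is self-similar, and discarded rectangles never have to be examined.
\end{itemize}
The second device is familiar from functional equations of de Rham type, and the third is the analogue of a standard fact about positive measures \cite{Hutchinson1981}. We exclude a signed measure through unbounded sums of absolute volumes, an idea taken from \cite{Nelsen2010,FRU2011}. Since the third observation is not restricted to fixed points, it also solves Open Problem 1 of \cite{FQU}.

Section \ref{prelim} fixes the terminology. The three observations are proved in Section \ref{matrices}, and the theorems in Section \ref{fractals}. Section \ref{multi} contains a counterexample, which the proofs do not use, and Section \ref{conclus} concludes.

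\section{Preliminaries}\label{prelim}

Throughout, $n\ge2$. An ($n$-)\emph{quasi-copula} is a real function $Q$ on $[0,1]^n$ such that:
\begin{itemize}
\item[(Q1)] $Q(\bu)=0$ if some coordinate of $\bu$ is $0$, and $Q(\bu)=u_j$ if all coordinates other than $u_j$ are $1$;
\item[(Q2)] when one variable increases by $h\ge0$, the increment of $Q$ lies in $[0,h]$.
\end{itemize}
Condition (Q2) combines the usual monotonicity and Lipschitz conditions.

A \emph{box} is a set $B=\prod_j[a_j,b_j]\subseteq[0,1]^n$ with $a_j\le b_j$. Its \emph{volume} $V_Q(B)$ is obtained by taking the difference of $Q$ between $b_j$ and $a_j$ in each variable in turn. It vanishes if $B$ is \emph{degenerate}, i.e., if $a_j=b_j$ for some $j$. A quasi-copula is a \emph{copula} if all volumes are nonnegative, and is \emph{proper} otherwise.

We say that $Q$ \emph{induces} the signed Borel measure $\mu$ if $\mu(B)=V_Q(B)$ for all boxes. Every copula $C$ induces a probability measure $\mu_C$. An induced $\mu$ has total mass $1$, hence finite total variation. Exhausting the interior of $B$ by boxes and using the continuity of $Q$, we get $\mu(\operatorname{int}B)=V_Q(B)$. Thus, for boxes $B_1,\dots,B_m$ with disjoint interiors,
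\begin{equation}\label{variation}
\sum_{k}|V_Q(B_k)|\le|\mu|([0,1]^n)<\infty .
\end{equation}

Following \cite[Definition 2]{FQU}, a point lies outside the \emph{support} of $Q$ if it has a neighbourhood in $[0,1]^n$ in which every box has volume zero. So $\supp(Q)$ is compact, and
\begin{equation}\label{support}
\bu\in\supp(Q)\iff\text{there are boxes $B_k\to\bu$ with $V_Q(B_k)\ne0$},
\end{equation}
where $B_k\to\bu$ means that all vertices of $B_k$ tend to $\bu$. If $Q$ induces $\mu$, this is the usual support of $\mu$, since the restriction of $\mu$ to a box is determined by its values on sub-boxes.

A set is \emph{self-similar} if it is the union of its images under finitely many contracting similarities. We write $\dim_{\mathcal H}$ and $\dim_{\mathcal B}$ for the Hausdorff and box-counting dimensions. As in \cite{Fredricks2005,FQU}, they are computed by the classical theorem of Moran and Hutchinson (see \cite{Hutchinson1981} and \cite[Theorems 9.1 and 9.3]{Falconer2014}).

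\begin{theorem}\label{moran}
Let $\omega_1,\dots,\omega_m$ be similarities of $\mathbb R^n$, with ratios $c_k\in\,]0,1[$, that map $]0,1[^n$ onto pairwise disjoint subsets of itself. Exactly one nonempty compact set $K$ satisfies $K=\bigcup_k\omega_k(K)$. Both $\dim_{\mathcal H}(K)$ and $\dim_{\mathcal B}(K)$ equal the unique solution $s$ of $\sum_kc_k^s=1$.
\end{theorem}

\section{Matrices with one negative entry}\label{matrices}

Fix $r\in\,]0,1]$. Divide $[0,1]$, from left to right, into closed intervals $I_0,I_1,I_2,I_3$ of lengths $\ell_0=1-r$ and $\ell_1=\ell_2=\ell_3=r/3$. Put
\[
D=\{\mathbf 0\}\cup\{1,2,3\}^n,\qquad \mathbf 0=(0,\dots,0),\qquad \bc=(2,\dots,2).
\]
If $r=1$, the interval $I_0$ and the index $\mathbf 0$ are omitted everywhere.

Let $\alpha_a$ be the increasing affine map of $[0,1]$ onto $I_a$. Let $F_a$ be its inverse, extended by $0$ to the left of $I_a$ and by $1$ to the right. For $\bi\in D$ and $\bu\in[0,1]^n$, write
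\[
\omega_\bi(\bu)=(\alpha_{i_1}(u_1),\dots,\alpha_{i_n}(u_n)),\qquad
F_\bi(\bu)=(F_{i_1}(u_1),\dots,F_{i_n}(u_n)).
\]
The maps $\omega_\bi$ are similarities onto the cubes $R_\bi=I_{i_1}\times\dots\times I_{i_n}$, which have disjoint interiors. Let $K_r$ be the set that Theorem \ref{moran} associates with them.

\begin{definition}
A matrix $T=(t_\bi)_{\bi\in D}$ of nonzero real numbers is \emph{admissible} if
\begin{itemize}
\item[\rm(A1)] $\sum_{\bi:\,i_j=a}t_\bi=\ell_a$ for all $j$ and $a$ (in particular, $t_{\mathbf 0}=1-r$);
\item[\rm(A2)] $t_\bi>0$ and $t_\bi+t_\bc\ge0$ for all $\bi\in\{1,2,3\}^n\setminus\{\bc\}$.
\end{itemize}
The \emph{$T$-transformation} of a quasi-copula $Q$ is, as in \cite{FQU}, the function
\begin{equation}\label{TQ}
T(Q)=\sum_{\bi\in D}t_\bi\,Q\circ F_\bi .
\end{equation}
\end{definition}

The matrix used in \cite{FQU}, which we call $T_r$, is the following. Let
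\[
\kappa=\frac{2n-1}{2n-3},\qquad \gamma=\frac{r}{3(3^{n-1}-1+\kappa)}.
\]
Set $t_{\mathbf 0}=1-r$ and $t_\bc=-\gamma$. Set $t_\bi=\kappa\gamma$ if $\bi$ differs from $\bc$ in exactly one coordinate, and $t_\bi=\gamma$ for the remaining $\bi\in D$. For $n=2$, with zeros outside $D$ and rows read upwards,
\[
T_r=\begin{pmatrix}
0&r/15&r/5&r/15\\
0&r/5&-r/15&r/5\\
0&r/15&r/5&r/15\\
1-r&0&0&0
\end{pmatrix}.
\]
For every $n$, the matrix $T_r$ is admissible. Indeed, (A2) holds since $\kappa>1$. For $a=1,3$, the sum in (A1) is $(3^{n-1}-1+\kappa)\gamma=r/3$. For $a=2$ it is $(3^{n-1}-2+(2n-2)(\kappa-1))\gamma$, which is the same number because $(2n-3)(\kappa-1)=2$.

In the next three lemmas, $T$ is admissible and $Q$ is any quasi-copula.

\begin{lemma}\label{preserve}
$T(Q)$ is a quasi-copula.
\end{lemma}

\begin{proof}
Condition (Q1) follows from $F_a(0)=0$, $F_a(1)=1$, (A1) and $\sum_a\ell_aF_a(x)=x$.

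For (Q2), let the first variable, say, increase from $u_1$ to $u_1+h$. By subdividing this step, we may assume that both values lie in the same $I_a$. The increment $\delta_\bi$ of $Q\circ F_\bi$ is zero if $i_1\ne a$, and lies in $[0,h/\ell_a]$ if $i_1=a$. The increment of $T(Q)$ is therefore
\begin{equation}\label{increment}
\sum_{\bi:\,i_1=a}t_\bi\,\delta_\bi .
\end{equation}
The weights add up to $\ell_a$, so this sum lies in $[0,h]$ if they are nonnegative. That leaves only $a=2$.

Let $\bp=(2,1,\dots,1)$ and $\bq=(2,3,\dots,3)$. If $\delta_\bc>0$, then (Q1) forces $F_2(u_j)>0$, and hence $F_1(u_j)=1$, for all $j\ge2$. By (Q1) again, $\delta_\bp$ then has the largest possible value $h/\ell_2$. In the same way, $\delta_\bq>0$ implies $\delta_\bc=h/\ell_2$. Thus we always have $\delta_\bq\le\delta_\bc\le\delta_\bp$, and so
\[
\delta_\bc=\theta\delta_\bp+(1-\theta)\delta_\bq\quad\text{for some }\theta\in[0,1].
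\]
Substituting this in \eqref{increment} removes the term of index $\bc$ without changing the total weight. The new weights $t_\bp+\theta t_\bc$ and $t_\bq+(1-\theta)t_\bc$ are nonnegative by (A2), so the sum again lies in $[0,h]$.
\end{proof}

\begin{lemma}\label{fixed}
Exactly one quasi-copula $Q_T$ satisfies $T(Q_T)=Q_T$, and $T^k(Q)\to Q_T$ uniformly.
\end{lemma}

\begin{proof}
Let $G_0=\{0,1\}$ and $G_{k+1}=\bigcup_a\alpha_a(G_k)$. The grid $G_k$ contains $0$ and $1$, and its gaps are at most $\rho^k$, where $\rho=\max_a\ell_a<1$. Each $F_a\circ\alpha_b$ is the identity or one of the constants $0,1$, so $F_a(G_{k+1})\subseteq G_k$.

Any two quasi-copulas $P,Q$ agree on $G_0^n$. By \eqref{TQ} and induction, $T^k(P)$ and $T^k(Q)$ agree on $G_k^n$. Both satisfy (Q2), whence
\[
|T^k(P)-T^k(Q)|\le2n\rho^k\quad\text{on }[0,1]^n.
\]
This gives uniqueness. Taking $P=T^m(Q)$, it also shows that $(T^k(Q))$ is uniformly Cauchy. The limit is a quasi-copula, and it is fixed by $T$ because the sum \eqref{TQ} is finite.
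\end{proof}

\begin{lemma}\label{copies}
For every box $B$ and every $\bi\in D$,
\begin{equation}\label{scale}
V_{T(Q)}(\omega_\bi(B))=t_\bi V_Q(B).
\end{equation}
Moreover, $\supp(T(Q))=\bigcup_{\bi\in D}\omega_\bi(\supp(Q))$. In particular, $\supp(Q_T)=K_r$.
\end{lemma}

\begin{proof}
Taking differences in \eqref{TQ} gives
\begin{equation}\label{volume}
V_{T(Q)}(B)=\sum_{\bi\in D}t_\bi V_Q(F_\bi(B)).
\end{equation}
The box $F_\bi(B)$ is degenerate unless $B$ meets the interior of $R_\bi$. So only one term remains when \eqref{volume} is applied to $\omega_\bi(B)$, and this is \eqref{scale}. As $t_\bi\ne0$, \eqref{scale} and \eqref{support} show that $\omega_\bi(\supp(Q))\subseteq\supp(T(Q))$.

Conversely, let $B_k\to\bu$ with $V_{T(Q)}(B_k)\ne0$. By \eqref{volume}, there is an $\bi$ with $V_Q(F_\bi(B_k))\ne0$ for infinitely many $k$. Since $F_\bi(B_k)\to F_\bi(\bu)$, we have $F_\bi(\bu)\in\supp(Q)$. These $B_k$ meet $R_\bi$, so $\bu\in R_\bi$ and $\bu=\omega_\bi(F_\bi(\bu))\in\omega_\bi(\supp(Q))$.

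The compact set $\supp(Q_T)$ therefore satisfies the equation that defines $K_r$. It is nonempty, since the cubes $\omega_\bc^k([0,1]^n)$ shrink to a point and have $Q_T$-volume $t_\bc^k\ne0$.
\end{proof}

\section{Quasi-copulas with fractal supports}\label{fractals}

\subsection{Quasi-copulas that induce no signed measure}

We can now prove the main theorem. It contains \cite[Theorems 6 and 12]{FQU}, as well as the case $s=n$ noted there.

\begin{theorem}\label{main}
Let $n\ge2$. For every $r\in\,]0,1]$, $Q_{T_r}$ is a proper $n$-quasi-copula that induces no signed measure, and its support is the self-similar set $K_r$. For every $s\in\,]1,n]$, exactly one $r\in\,]0,1]$ satisfies
\[
\dim_{\mathcal H}(K_r)=\dim_{\mathcal B}(K_r)=s,
\]
and this $r$ is less than $1$ if, and only if, $s<n$.
\end{theorem}

\begin{proof}
The support is given by Lemma \ref{copies}. By \eqref{scale}, the cube $\omega_{\bi_1}\circ\dots\circ\omega_{\bi_k}([0,1]^n)$ has $Q_{T_r}$-volume $t_{\bi_1}\cdots t_{\bi_k}$. In particular $R_\bc$ has negative volume, so $Q_{T_r}$ is proper. For fixed $k$ these cubes have disjoint interiors, and their absolute volumes add up to
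\[
\Bigl(\sum_{\bi\in D}|t_\bi|\Bigr)^k=(1+2\gamma)^k.
\]
This is unbounded in $k$, so \eqref{variation} excludes a signed measure.

Fix $s\in\,]1,n]$. By Theorem \ref{moran}, the dimensions of $K_r$ equal $s$ precisely when
\[
g(r):=(1-r)^s+3^{n-s}r^s=1.
\]
The function $g$ is strictly convex on $[0,1]$ and $g(0)=1$. Hence the slope $(g(r)-1)/r$ increases strictly and continuously on $]0,1]$, from the limit $g'(0)=-s<0$ to the value $3^{n-s}-1\ge0$. It vanishes exactly once, and does so at $r=1$ if, and only if, $s=n$.
\end{proof}

\subsection{Quasi-copulas that induce a signed measure}

In \cite[Theorem 4]{FQU}, proper bivariate quasi-copulas that induce signed measures are obtained with supports of any dimension in $]1,2[$. Whether the supports can be self-similar is Open Problem 1 there. To achieve this, we apply $T_r$ just once, to a copula whose support is already $K_r$.

\begin{theorem}\label{signed}
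For all $n\ge2$ and $s\in\,]1,n]$, there is a proper $n$-quasi-copula that induces a signed measure and whose support is self-similar, with Hausdorff and box-counting dimension $s$.
\end{theorem}

\begin{proof}
Take $r$ as in Theorem \ref{main}. Let $S$ be the admissible matrix with entry $1-r$ at $\mathbf 0$ and $r/3^n$ at the other indices of $D$. Its entries are positive, so by \eqref{volume} it maps copulas to copulas. Starting the iteration of Lemma \ref{fixed} at $\Pi(\bu)=u_1\cdots u_n$, we see that $C=Q_S$ is a copula. By Lemmas \ref{preserve} and \ref{copies}, $\supp(C)=K_r$, and $Q=T_r(C)$ is a quasi-copula with support $\bigcup_\bi\omega_\bi(K_r)=K_r$. It is proper, since $V_Q(R_\bc)=-\gamma$.

With $t_\bi$ the entries of $T_r$, define the signed measure
\[
\mu(A)=\sum_{\bi\in D}t_\bi\,\mu_C(\omega_\bi^{-1}(A)).
\]
If a box $B$ meets $R_\bi$, then $\omega_\bi^{-1}(B)=F_\bi(B)$. Otherwise the first of these sets is empty and the second is degenerate. Hence $\mu(B)=V_Q(B)$ by \eqref{volume}.
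\end{proof}

\section{A comment on the multidimensional case}\label{multi}

In place of Lemma \ref{preserve}, \cite[Theorem 10]{FQU} asserts that the $T$-transformation preserves $n$-quasi-copulas whenever the entries of $T$ are the volumes that some quasi-copula gives to the cells of a grid. This holds for $n=2$ \cite{FRU2011}, but not for $n=3$.

To see this, take the quasi-copula $W(\bu)=\max(u_1+u_2+u_3-2,0)$ and bisect each axis. The nonzero $W$-volumes of the eight cells are $t_{122}=t_{212}=t_{221}=1/2$ and $t_{222}=-1/2$. The corresponding transformation gives
\[
T(W)\left(\tfrac34,\tfrac34,\tfrac34\right)
=\tfrac32\,W\left(1,\tfrac12,\tfrac12\right)-\tfrac12\,W\left(\tfrac12,\tfrac12,\tfrac12\right)=0,
\]
whereas (Q1) and (Q2) force every quasi-copula to be at least $1/4$ at that point. A related failure of a trivariate patchwork appears in \cite[Example 3]{Kokol2023}. Some further property of the matrix must therefore be used, and Lemma \ref{preserve} shows that (A2) suffices for the examples of \cite{FQU}.

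\section{Conclusions}\label{conclus}

Three elementary lemmas and Moran's formula give, for all $n\ge2$ and $s\in\,]1,n]$, proper $n$-quasi-copulas with a self-similar support of dimension $s$. The same set $K_r$ is the support of a copula, of a proper quasi-copula that induces a signed measure, and of one that does not. We have not revisited the auxiliary theory of arbitrary bivariate quasi-transformation matrices, or the separate lower bound for the dimension of a support in \cite{FQU}, since neither is needed.

\begin{thebibliography}{99}

\bibitem{Alsina93} C. Alsina, R.B. Nelsen, B. Schweizer, On the characterization of a class of binary operations on distribution functions, Statist. Probab. Lett. 17 (1993) 85--89.

\bibitem{Cuculescu2001} I. Cuculescu, R. Theodorescu, Copulas: diagonals and tracks, Rev. Roum. Math. Pures Appl. 46 (2001) 731--742.

\bibitem{Dietrich2026} N.P. Dietrich, J. Fern\'andez S\'anchez, W. Trutschnig, On $d$-stochastic measures with fractal support and uniform $(d-1)$-marginals, and related results, arXiv:2604.08505 (2026).

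\bibitem{Falconer2014} K. Falconer, Fractal Geometry: Mathematical Foundations and Applications, 3rd ed., Wiley, 2014.

\bibitem{FQU} J. Fern\'andez-S\'anchez, J.J. Quesada-Molina, M. \'Ubeda-Flores, Supports of quasi-copulas, arXiv:2501.08938 (2025).

\bibitem{FRU2011} J. Fern\'andez-S\'anchez, J.A. Rodr\'{\i}guez-Lallena, M. \'Ubeda-Flores, Bivariate quasi-copulas and doubly stochastic signed measures, Fuzzy Sets Syst. 168 (2011) 81--88.

\bibitem{Fredricks2005} G.A. Fredricks, R.B. Nelsen, J.A. Rodr\'{\i}guez-Lallena, Copulas with fractal supports, Insurance Math. Econom. 37 (2005) 42--48.

\bibitem{Genest99} C. Genest, J.J. Quesada-Molina, J.A. Rodr\'{\i}guez-Lallena, C. Sempi, A characterization of quasi-copulas, J. Multivariate Anal. 69 (1999) 193--205.

\bibitem{Hutchinson1981} J.E. Hutchinson, Fractals and self similarity, Indiana Univ. Math. J. 30 (1981) 713--747.

\bibitem{Kokol2023} D. Kokol Bukov\v{s}ek, T. Ko\v{s}ir, B. Moj\v{s}kerc, M. Omladi\v{c}, Extending multivariate sub-quasi-copulas, arXiv:2309.15824 (2023).

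\bibitem{Nelsen2010} R.B. Nelsen, J.J. Quesada-Molina, J.A. Rodr\'{\i}guez-Lallena, M. \'Ubeda-Flores, Quasi-copulas and signed measures, Fuzzy Sets Syst. 161 (2010) 2328--2336.

\bibitem{Stopar2024} N. Stopar, Bivariate measure-inducing quasi-copulas, arXiv:2404.04560 (2024).

\bibitem{Trutschnig2012} W. Trutschnig, J. Fern\'andez-S\'anchez, Idempotent and multivariate copulas with fractal support, J. Statist. Plann. Inference 142 (2012) 3086--3096.

\end{thebibliography}
\end{document}
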